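# Arbitrarily Weak Well-Mixed Group Interactions Can Lower the Threshold of SIS Social Contagion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the mean-field Susceptible-Infected-Susceptible (SIS) model on a hypergraph, the pairwise interactions alone set the threshold at which the healthy state loses stability. We show that this can fail for the underlying $2^n$-state Markov chain. We consider a locally convergent pairwise network with well-mixed directed hyperedges of order $k$, and let $n\to\infty$. At every positive group rate, the healthy state is stable if the tail exponent of the pairwise outbreak size exceeds $1/(k-1)$, and unstable if that exponent is smaller. We evaluate this criterion on configuration networks with degree law proportional to $j^{-\gamma}e^{-j/K}$, for $\gamma>5/2$ and $K\to\infty$. If $\gamma>3-1/(2k-2)$, the threshold is asymptotic to $\sqrt{(k-1)/K}$ and lies below the pairwise threshold, by an unbounded factor when $\gamma\ge3$. Otherwise the two thresholds are asymptotically equal. Finally, take $\gamma\ge3$, large $K$, a complete layer of hyperedges and pairwise rate $\sqrt{s/K}$ with $s>k-1$. Then the number of random seeds needed for an exponentially long outbreak is a sublinear power of $n$, with exponent tending to $(k-2)/(s-1)$.

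## 1 Introduction

Models of social contagion on hypergraphs give edges and hyperedges separate roles. Edges decide whether a small seed spreads. Hyperedges, if strong enough, create a second stable state that a large seed can reach. This picture comes from the scalar model of Iacopini et al. [2] and recurs in degree-based models [4]. For individual-based equations it was proved by Cisneros-Velarde and Bullo [3], and in discrete time by Liang, Cui and Liu [1]. The reason is that higher-order terms do not appear in the Jacobian at the healthy state. Closures that record the overlap of edges with triples do predict a shift of the threshold [5], but the shift vanishes with the group rate.

The equations of [1] approximate a Markov chain with $2^n$ states. That paper compares the two by simulation, on a scale-free network with many random directed triples, and it gives explicit domains of attraction for the equations. It is natural to ask what the threshold and the domain of attraction are for the chain itself. Approximation theorems on bounded time intervals, such as [6], do not answer this.

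Without hyperedges the chain is the contact process. Its threshold vanishes on scale-free networks without a cutoff [7,8]. On configuration networks it is positive exactly when the degrees have an exponential tail [9,10], and its asymptotics are known for concentrated degrees [11]. Below the threshold, rare regions stay infected for a long time, as described in [13] and proved for random graphs by Nguyen and Sly [12]. We show that arbitrarily weak group interactions can turn this slow decay into an endemic state.

Our contributions are threefold. All concern the limit $n\to\infty$ with well-mixed hyperedges of order $k$.

1. For every locally convergent pairwise network, stability of the healthy state is decided by comparing the tail exponent of the pairwise outbreak size with $1/(k-1)$, except in the case of equality (Theorem 1).
2. For scale-free configuration networks with exponent $\gamma>5/2$ and a large exponential cutoff $K$, we find the limits of $K\lambda^2$ at the pairwise threshold and at the threshold with hyperedges (Theorem 2). Triples lower the threshold at leading order exactly when $\gamma>11/4$. We have not found either limit in the literature.
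3. For $\gamma\ge3$, large $K$ and a complete layer of hyperedges, we determine the exponent of the critical number of random seeds in the new phase (Theorem 3).

The main tool is a recursion on trees whose leading term is exact (Lemma 1). Recursions with a permanently infected parent come from [10,11], and the idea of discarding infections that never return comes from [12]; see also [15]. The star estimate and the hub-to-hub argument adapt standard ones from [9,14].

*Notations:* W.h.p. means with probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$.

## 2 Preliminaries and Model Setup

### 2.1 Weighted directed hypergraph and Markov chain

There are $n$ agents. The pairwise layer is an undirected graph $G_n$. A hyperedge of order $k\ge3$ has one tail, $k-1$ heads and a nonnegative rate. For a set $A$ of agents, let $f_i(A)$ be the total rate of the hyperedges with tail $i$ and all heads in $A$.

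Let $I_t$ be the infected set and $\bar x(t)=|I_t|/n$ the prevalence. An infected agent recovers at rate $1$. A susceptible agent $i$ is infected at rate
$$\lambda\,|\{j\in I_t:j\sim i\}|+f_i(I_t).$$
This is the continuous-time chain of [1, Section 2.2].

**Assumption 1.** Seen from a uniform agent, $G_n$ converges locally in probability to a random locally finite rooted graph $(G,o)$.

**Assumption 2 (well-mixed hyperedges).** For some group rate $\mu\ge0$ we have $f_i\le\mu$ and
$$\max_A\frac1n\sum_i\Big|f_i(A)-\mu(|A|/n)^{k-1}\Big|\longrightarrow0 .$$

The *complete layer* satisfies Assumption 2. In it, each agent is the tail of every ordered $(k-1)$-tuple of distinct agents, at rate $\mu/n^{k-1}$.

Random layers also satisfy it. Give each agent $m$ hyperedges of rate $\mu/m$ with independent uniform heads, where $m\to\infty$ arbitrarily slowly. Apply Hoeffding's inequality, with a union bound over the sets $A$ and the signs of the $n$ terms. The maximum then exceeds $\mu/\sqrt m$ with probability at most $4^ne^{-2n}$.

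We use the following terms.

- The contagion *fades* if for every $\varepsilon>0$ there are $T,c>0$ such that w.h.p. $\bar x\le\varepsilon$ on $[T,e^{cn}]$.
- The contagion *persists* if there are $\rho,c>0$ such that w.h.p. $\bar x\ge\rho$ on $[0,e^{cn}]$.
- The healthy state is *stable* if, for some $\eta>0$, the contagion fades from all initial sets with $\bar x(0)\le\eta$.
- The healthy state is *unstable* if, for every $\eta>0$, the contagion persists from all initial sets with $\bar x(0)\ge\eta$.

### 2.2 Pairwise outbreaks

We use the graphical representation [16]. Each vertex carries recovery marks at rate $1$, and each ordered edge carries arrows at rate $\lambda$. We call these Poisson processes *clocks*. A path moves forward in time, may follow arrows, and avoids recovery marks. The set reached backward from a point has the same law as the set reached forward.

A function of the clocks is *increasing* if it increases when arrows are added or marks are removed. By the Harris–FKG inequality [17, Theorem 20.4], conditioning on a decreasing event cannot raise the mean of an increasing function.

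Run the pairwise process on $G$ from $o$. Its *outbreak size* $W$ is the total time spent infected, summed over all vertices. Each newly reached vertex contributes an independent exponential time. Hence on $\{W<\infty\}$ the outbreak is almost surely bounded in space and time. Averaging over both the graph and the clocks, put
$$M(q)=1-\mathsf E[e^{-qW};W<\infty],\qquad \kappa(\lambda)=\sup\{\alpha>0:\mathsf EW^\alpha<\infty\},$$
with $\sup\emptyset=0$. The *tail exponent* $\kappa$ is nonincreasing in $\lambda$. For $q>0$ and $0<\alpha\le1$,
$$\tfrac12\,\mathsf P(W\ge1/q)\le M(q)\le q^\alpha\,\mathsf EW^\alpha .\tag{1}$$

### 2.3 Scale-free network model

Let $\gamma>5/2$ and $p(j)\propto j^{-\gamma}e^{-j/K}$ for $j\ge3$. Draw independent degrees from $p$, adding one to the last degree if the sum is odd. Pair the half-edges uniformly, and erase loops and repeated edges. We call the result the *scale-free layer*.

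It satisfies Assumption 1 [18, Chapter 4]. The limit is a Galton–Watson tree whose root has offspring law $p$. Every other vertex has $D$ children, where $\mathsf P(D=j-1)\propto jp(j)$.

For fixed $\omega\in[0,1)$, comparison with $\sum_j j^{2-\gamma}e^{-(1-\omega)j/K}$ gives
$$\mathsf E\big[D(1+\omega/K)^D\big]=K^{(3-\gamma)_++o(1)}\qquad(K\to\infty).\tag{2}$$
Define
$$s_c=\frac1{6-2\gamma}\quad\text{if }\gamma<3,\qquad s_c=\infty\quad\text{if }\gamma\ge3 .$$
In both cases $s_c>1$.

## 3 Analytical Results

### 3.1 General networks

At prevalence $\rho$, the hyperedges act like an outside source of infection of rate $\mu\rho^{k-1}$. Such a source sustains the prevalence $\Phi(\rho)=M(\mu\rho^{k-1})$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $0<\rho\le1$.

(a) Suppose $\Phi(\rho)<\rho'$. There are $T,c,\eta>0$ such that w.h.p. the following holds for all $t\le e^{cn}$. If $\bar x\le\rho$ on $[(t-T)_+,t)$, and either $t\ge T$ or $\bar x(0)\le\eta$, then $\bar x(t)<\rho'$.

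(b) If $\mu>0$, $\Phi(\rho)>\rho$ and $\bar x(0)=1$, then for some $c>0$, w.h.p. $\bar x\ge\rho$ on $[0,e^{cn}]$.

(c) For $\mu,\eta>0$ there is $c_\eta>0$ such that the conclusion of (b) holds whenever $\bar x(0)\ge\eta$, $\rho\le\eta/4$ and $c_\eta\Phi(\rho)>\rho$.

These statements are uniform in the initial set.

**Proof.** See Appendix A.1.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) If $\kappa(\lambda)>1/(k-1)$, the healthy state is stable for every $\mu\ge0$. For small $\mu$, the contagion fades from every initial set.

(ii) If $\kappa(\lambda)<1/(k-1)$, the healthy state is unstable for every $\mu>0$.

**Proof.** (i) Choose $\alpha\in(1/(k-1),1]$ with $\mathsf EW^\alpha<\infty$. By (1), $\Phi(\rho)<\rho/2$ on some interval $(0,\rho_0]$. We may take $\rho_0=1$ if $\mu$ is small.

If $\rho_0<1$, apply Proposition 1(a) at the first time the prevalence exceeds $\rho_0$. For small $\bar x(0)$, w.h.p. there is no such time before $e^{cn}$. In either case, successive applications with $\rho=\rho_0,\rho_0/2,\ldots$ halve the bound after each bounded delay.

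(ii) Suppose $M(q)=O(q^{1/(k-1)})$ as $q\downarrow0$. Then (1) gives $\mathsf P(W\ge w)=O(w^{-1/(k-1)})$, so $\kappa\ge1/(k-1)$, a contradiction. Hence $\limsup_{\rho\downarrow0}\Phi(\rho)/\rho=\infty$, and Proposition 1(c) applies for every $\eta$. $\square$

**Remark 1.** Theorem 1 leads us to compare
$$\lambda_c=\inf\{\lambda:\mathsf P(W=\infty)>0\},\qquad \lambda_k=\inf\{\lambda:\kappa(\lambda)<1/(k-1)\}.$$
Clearly $\lambda_3\le\lambda_4\le\dots\le\lambda_c$. Strict inequality needs outbreaks that are finite but have infinite mean, so bounds on $\mathsf EW$ cannot detect it.

### 3.2 Outbreaks on trees

**Lemma 1.** To each finite rooted tree $\mathcal T$ one can attach finite numbers $v_0(\mathcal T)\ge1,\ v_1(\mathcal T),\ldots$ with two properties.

First, for the pairwise process started at the root, the expected total infected time at depth $r$ is at most $v_r(\mathcal T)$.

Second, let $\mathcal T_i$ be the subtrees of the root's children, and put $y_i=\lambda^2+\lambda(v_0(\mathcal T_i)-1)$. Then
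$$v_0(\mathcal T)\le\prod_i(1+y_i),\qquad v_r(\mathcal T)\le\lambda\sum_iv_{r-1}(\mathcal T_i)\prod_{j\ne i}(1+y_j)\quad(r\ge1).\tag{3}$$

**Proof.** An *excursion* into $\mathcal T_i$ is a path that leaves the root $o$ by an arrow $o\to i$ at a time $t_1\ge0$, stays in $\mathcal T_i$, and returns by an arrow $i\to o$ at a time $t_2$. Let $U_i$ be the union of the intervals $[t_1,t_2)$ over all such excursions. The sets $U_i$ and the recovery marks at $o$ are independent.

Let $B$ be the first recovery mark at $o$ outside $\bigcup_iU_i$. No path joins $\{o\}\times[0,B)$ to $\{o\}\times[B,\infty)$, because at time $B$ it would be on an excursion.

Define $v_r(\mathcal T)$ as the expected total time, summed over vertices at depth $r$, reached by paths from $\{o\}\times[0,B)$. The first property follows, and $v_0=\mathsf EB\ge1$. We prove (3), and with it finiteness, by induction on the height.

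*Step 1: one busy period.* Fix $i$. Let $\tau_-$ be the time of the first arrow $o\to i$. Let $\tau_+$ be the first time $t\ge\tau_-$ outside $U_i$. Let $B_i$ be the variable $B$ of $\mathcal T_i$, computed from time $\tau_-$.

An excursion that starts before $\tau_-+B_i$ also ends before that time. So $\tau_+$ is at most the last arrow $i\to o$ in $[\tau_-,\tau_-+B_i)$, and equals $\tau_-$ if there is no such arrow. These arrows are independent of $B_i$. Therefore
$$\mathsf E(\tau_+-\tau_-)\le\mathsf E\phi(B_i),\qquad\phi(u)=\int_0^u(1-e^{-\lambda t})\,dt .$$
The function $\phi$ is 1-Lipschitz and satisfies $\phi(u)\le\lambda u^2/2$. Also $B_i$ is at least the exponential waiting time $R$ for the first recovery mark at $i$. Hence
$$\mathsf E\phi(B_i)\le\mathsf E\phi(R)+\mathsf E(B_i-R)\le\lambda+v_0(\mathcal T_i)-1,$$
and so
$$y_i':=\lambda\,\mathsf E(\tau_+-\tau_-)\le y_i .\tag{4}$$

*Step 2: restarting.* The time $\tau_+$ equals one of countably many stopping times $\sigma$, namely $\tau_-$ and the later arrows $i\to o$. The event $\{\tau_+=\sigma\}$ is the intersection of two events:

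- the excursions completed by time $\sigma$ cover $[\tau_-,\sigma)$;
- no excursion begun by time $\sigma$ ends after $\sigma$.

The first is determined by the clocks up to $\sigma$. Given those clocks, the second is decreasing in the later clocks. The strong Markov property and Harris–FKG now give, for nonnegative increasing $F$,
$$\mathsf E[F(\text{clocks of branch }i\text{ after }\tau_+)\mid\tau_-,\tau_+]\le\mathsf EF(\text{fresh clocks}).\tag{5}$$

*Step 3: comparison with a renewal process.* Let $U_i'$ be the busy set of an alternating renewal process that starts idle. Its idle periods are exponential with rate $\lambda$. Its busy periods have the law of $\tau_+-\tau_-$, and may have length zero.

Fix a locally finite set $\mathcal C\subset(0,\infty)$ and a horizon $t$. Put $\zeta=t\wedge\min(\mathcal C\setminus U_i)$, and define $\zeta'$ in the same way from $U'_i$. Let $V_i(u)$ be the total time at depth $r$ reached inside $\mathcal T_i$ from the arrows $o\to i$ before time $u$. We claim that
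$$\zeta\text{ is stochastically at most }\zeta',\qquad \mathsf EV_i(\zeta)\le v_{r-1}(\mathcal T_i)\,\mathsf EN_i',\tag{6}$$
where $N_i'$ counts the busy periods of $U'_i$ begun before $\zeta'$.

If $\tau_-\ge t\wedge\min\mathcal C$, then $\zeta=t\wedge\min\mathcal C$ and $V_i(\zeta)=0$. Otherwise $\zeta$ is found by restarting the same search at $\tau_+$, using only the later clocks.

In this second case $V_i(\zeta)$ is at most the sum of two contributions. The arrows in $[\tau_-,\tau_+]$ contribute at most $v_{r-1}(\mathcal T_i)$ in mean, given $\tau_-$, because $\tau_+<\tau_-+B_i$. The contribution of the arrows in $(\tau_+,\zeta)$ is increasing in the clocks after $\tau_+$, and so is $\zeta$. By (5), replacing these clocks with fresh ones gives upper bounds.

Repeat the replacement. After $l$ repetitions, the unreplaced part matters only if $l$ independent cycles fit into $[0,t]$. That probability tends to zero, and all quantities are bounded on a finite horizon. This proves (6), and monotone convergence removes the horizon.

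*Step 4: conclusion.* Apply (6) to one branch at a time, conditionally on the others. Take for $\mathcal C$ the recovery marks at $o$ that the other branches do not cover. To bound $\mathsf EV_i(B)$, treat branch $i$ last.

Once all branches are replaced, the uncovered marks form a renewal process, because idle periods are memoryless. Branch $j$ is idle with limiting probability $1/(1+y_j')$. The renewal rate is therefore $\prod_j(1+y_j')^{-1}$, and the first uncovered mark has mean $\prod_j(1+y'_j)$.

Busy periods of branch $i$ begin at long-run rate $\lambda/(1+y_i')$. The renewal–reward theorem gives $\mathsf EN'_i=\lambda\prod_{j\ne i}(1+y_j')$. Now (4) yields (3). $\square$

**Lemma 2.** Let $\lambda,\alpha\in(0,1]$, $z>0$ and $\theta\in(0,1)$. Consider a Galton–Watson tree with offspring variable $D_0$ at the root and $D$ elsewhere. Suppose that
$$\lambda^\alpha\,\mathsf E[D(1+z)^D]\le\theta,\qquad\alpha\lambda^2\le(1-\theta)z,\qquad\mathsf E[D_0(1+z)^{D_0}]\le m_0 .\tag{7}$$
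Then $\mathsf EW^\alpha\le C$, and the outbreak reaches depth $r$ with probability at most $C\theta^r$. The constant depends only on $\lambda,\alpha,z,\theta,m_0$.

**Proof.** Truncate the tree at a finite depth, and first take $D_0$ distributed as $D$. Comparing derivatives shows that
$$(1+\lambda u)^\alpha-1\le\lambda^\alpha\big((1+u)^\alpha-1\big)\qquad(u\ge0).$$
Hence $y=\lambda^2+\lambda(v_0-1)$ satisfies
$$(1+y)^\alpha\le1+\alpha\lambda^2+\lambda^\alpha(v_0^\alpha-1).$$
Suppose the subtrees satisfy $\mathsf E(1+y_i)^\alpha\le1+z$, which holds for leaves. By (3),
$$\mathsf Ev_0^\alpha\le\mathsf E(1+z)^D\le1+z\,\mathsf E[D(1+z)^D].$$
So $\mathsf E(1+y)^\alpha\le1+\alpha\lambda^2+\theta z\le1+z$, and this bound holds at every height.

In each term of the second inequality in (3), the factors come from different subtrees and are independent. Subadditivity of $u\mapsto u^\alpha$ gives
$$\mathsf Ev_r(\mathcal T)^\alpha\le\theta\,\mathsf Ev_{r-1}(\mathcal T_i)^\alpha .$$
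Thus $\mathsf Ev_r^\alpha\le C\theta^r$, uniformly in the truncation. One more application of (3) covers a general $D_0$.

Jensen's inequality, conditionally on the tree, gives $\mathsf EW^\alpha\le\sum_r\mathsf Ev_r^\alpha$. An infected vertex stays infected for mean time one. So, given the tree, depth $r$ is reached with probability at most $1\wedge v_r\le v_r^\alpha$. Remove the truncation by monotone convergence. $\square$

**Lemma 3.** Let $0<\varepsilon\le1/4$ and $0<\lambda\le\varepsilon/4$. For all large $j$, the pairwise process on a star with $j$ leaves, started at the centre, survives for time $e^{(1-3\varepsilon)\lambda^2j}$ with probability at least $1/2$.

**Proof.** Let $Y$ count the infected leaves, and put $\chi=1+(1-\varepsilon)\lambda$. Set $F=\chi^{-Y}$ when the centre is infected, and $F=\varepsilon^{-1}\chi^{-Y}$ otherwise. Let $\mathcal L$ be the generator. When the centre is susceptible, $\mathcal LF=0$. When it is infected,
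$$\mathcal LF=F\Big(\varepsilon^{-1}-1+(1-\varepsilon)\lambda\big[Y-\lambda(j-Y)/\chi\big]\Big).$$
If $Y\le(1-\varepsilon)\lambda j$, the square bracket is at most $-\varepsilon\lambda j/2$, so $\mathcal LF\le0$ for large $j$. In all states, therefore, $\mathcal LF\le(\varepsilon^{-1}+j)\chi^{-(1-\varepsilon)\lambda j}$.

Since $(1-\varepsilon)\log\chi>(1-3\varepsilon)\lambda$, we get $\mathsf EF\le2$ at the stated time when $j$ is large. The extinct state has $F=1/\varepsilon$, so its probability is at most $2\varepsilon$. $\square$

### 3.3 Scale-free networks

**Proposition 2.** Consider the scale-free layer with $\gamma>5/2$ and $\lambda=\sqrt{s/K}$, where $s>0$ is fixed. Each statement below holds for all sufficiently large $K$.

(a) If $s<s_c$ and $0<\alpha<1\wedge(1/s)$, then $\mathsf EW^\alpha<\infty$.

(b) If $0<\sigma<s$, then $\mathsf P(W\ge w)\ge w^{-1/\sigma}$ for all large $w$.

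(c) If $s>s_c$, then $\mathsf P(W=\infty)>0$.

**Proof.** See Appendix A.2.

**Theorem 2.** Consider the scale-free layer with $\gamma>5/2$, and hyperedges of order $k\ge3$ satisfying Assumption 2. Then
$$\lim_{K\to\infty}K\lambda_c^2=s_c,\qquad\lim_{K\to\infty}K\lambda_k^2=\min\{k-1,s_c\}.\tag{8}$$
Moreover, fix $s,\varepsilon>0$ and put $\lambda=\sqrt{s/K}$. The following hold for all $K\ge K_0(\gamma,k,s,\varepsilon)$, where $K_0$ does not depend on $\mu$.

(i) If $s<\min\{k-1,s_c\}$, the healthy state is stable for every $\mu$. For small $\mu$, the contagion fades from every initial set.

(ii) If $s>\min\{k-1,s_c\}$, the healthy state is unstable for every $\mu>0$.

(iii) Let $k-1<s<s_c$. For $\mu=0$, the contagion fades from every initial set. For every sufficiently small $\mu>0$ there are $T,c>0$ such that, if $\bar x(0)=1$, then w.h.p.
$$\mu^{\frac1{s-k+1}+\varepsilon}\le\bar x(t)\le\mu^{\frac1{s-k+1}-\varepsilon}\qquad(T\le t\le e^{cn}).$$

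**Proof.** By Proposition 2, for large $K$ the outbreak is almost surely finite if $s<s_c$, and infinite with positive probability if $s>s_c$. Also $\kappa\to1/s$ when $1<s<s_c$. Monotonicity in $\lambda$ gives (8), and Theorem 1 gives (i) and (ii).

In (iii) with $\mu=0$ we have $\Phi\equiv0$, so Proposition 1(a) shows that the contagion fades.

For $\mu>0$, take $\sigma<s<1/\alpha$ with both $\sigma$ and $1/\alpha$ close to $s$. By (1) and Proposition 2, $cq^{1/\sigma}\le M(q)\le Cq^\alpha$ for small $q$. Hence, for small $\mu$,
$$\Phi(\rho)>\rho\ \text{ at }\rho=\mu^{\frac1{s-k+1}+\varepsilon},\qquad\Phi(\rho)<\rho\ \text{ for }\mu^{\frac1{s-k+1}-\varepsilon}\le\rho\le1 .$$
Proposition 1(b) gives the lower bound. By continuity of $\Phi$, finitely many applications of Proposition 1(a), starting at $\rho=1$, give the upper bound. $\square$

**Remark 2.** The two limits in (8) differ exactly when $\gamma>3-1/(2k-2)$. For triples this reads $\gamma>11/4$. For $\gamma\ge3$, hyperedges of orders $3,4,5,\ldots$ give thresholds asymptotic to $\sqrt{2/K},\sqrt{3/K},\sqrt{4/K},\ldots$, while $\lambda_c\sqrt K\to\infty$. The size of the drop depends on the order of the hyperedges and not on their rate.

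**Remark 3.** The mechanism is as follows. A hub of degree $j$ has frequency about $e^{-j/K}$ and retains the infection for about $e^{sj/K}$ time units. A source of rate $q$ therefore sustains a prevalence of about $q^{1/s}$. With $q=\mu\rho^{k-1}$, this exceeds $\rho$ for small $\rho$ as soon as $s>k-1$.

None of this contradicts the theorems of [1,3], which concern the mean-field equations. It shows that the independence of the threshold from the higher-order terms does not carry over to the chain.

## 4 Domain of Attraction of the Healthy State

In the regime of Theorem 2(iii) with $\mu>0$, every seed of positive density spreads. We now find how small a random seed must be in order to die out.

**Theorem 3.** Consider the scale-free layer with $\gamma\ge3$ and the complete layer of order $k\ge3$ with $\mu>0$. Let $\lambda=\sqrt{s/K}$ with $s>k-1$. Initially infect $N=\lfloor n^a\rfloor$ independent uniform agents, where $0<a<1$. For all $K\ge K_0(\gamma,k,s,a)$:

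(i) if $a<(k-2)/(s-1)$, then w.h.p. the contagion is extinct by time $n^{k-1}$;

(ii) if $a>(k-2)/(s-1)$, there are $\rho,c>0$ such that w.h.p. the prevalence is at least $\rho$ throughout some time interval of length $e^{cn}$.

We need two facts about the network, proved in Appendix A.3.

**Lemma 4.** Let $\gamma\ge3$, $s>1$, $0<\alpha<1/s$ and $0<\varepsilon<1/3$. Let $\lambda=\sqrt{s/K}$ with $K$ large. For the pairwise outbreak of a uniform agent of $G_n$ there is an event, called *good*, of probability at least $1-n^{3\varepsilon-1}$ for large $n$. On this event at most $n^\varepsilon$ agents are visited. The duration $\ell$ of the outbreak satisfies $\mathsf E[\ell^\alpha;\text{good}]\le C$. These bounds hold conditionally on the degrees, for a set of degree sequences of probability tending to one.

**Lemma 5.** Let $0<\sigma<s$ and $0<b<1$, and let $\lambda=\sqrt{s/K}$ with $K$ large. There is $u_0$ such that w.h.p., for every integer $u\in[u_0,n^b]$, the graph $G_n$ contains a family $\mathcal S_u$ of at least $n/u$ vertex-disjoint stars. On each star, the pairwise process started at the centre survives for time $u^\sigma$ with probability at least $1/2$.

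**Proof of Theorem 3.** (i) Since $as<a+k-2$, we can choose $\alpha<1/s$ and $\varepsilon>0$ such that
$$a+3\varepsilon<1,\qquad(a+\varepsilon)/\alpha+(k-1)\varepsilon<a+k-2 .\tag{9}$$
Group infection attempts occur at total rate at most $\mu|I_t|^{k-1}/n^{k-2}$, each at a uniform agent. Call the initial agents and the first $N$ attempts *seeds*. Until attempt number $N+1$, the infected set is the union of the pairwise outbreaks of the seeds.

Given the graph, each of these outbreaks has the law of an outbreak from a uniform agent, by the strong Markov property. We do not need independence between them. By Lemma 4, a union bound and Markov's inequality, w.h.p. all of them are good and their durations satisfy $\sum_j\ell_j^\alpha\le Nn^\varepsilon$.

On this event, integrate up to attempt number $N+1$. Minkowski's inequality and $\alpha\le1/(k-1)$ give
$$\int|I_t|^{k-1}dt\le n^{(k-1)\varepsilon}\Big(\sum_j\ell_j^{1/(k-1)}\Big)^{k-1}\le n^{(k-1)\varepsilon}(Nn^\varepsilon)^{1/\alpha}.$$
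By (9), the integrated attempt rate is $o(N)$. A unit-rate Poisson process w.h.p. has fewer than $N$ points in time $o(N)$. So w.h.p. attempt number $N+1$ never occurs. The extinction time is then at most $\sum_j\ell_j\le(Nn^\varepsilon)^{1/\alpha}\le n^{k-1}$.

(ii) Choose $\sigma\in(k-1,s)$ and $b<a$ with $b(\sigma-1)>k-2$. Fix a graph as in Lemma 5.

*Claim.* Suppose that at some time at least $H\ge8k$ centres of $\mathcal S_u$ are infected, and let $u_0\le u'\le u$. After a further time $t=(u')^\sigma$, at least
$$H'=c\,\frac n{u'}\min\big\{1,(u')^\sigma(H/n)^{k-1}\big\}\tag{10}$$
centres of $\mathcal S_{u'}$ are infected, except with probability $e^{-cH}+e^{-cH'}$.

To prove the claim, note that at least $H/4$ of the infected stars survive throughout this time, except with probability $e^{-cH}$. While they do, every agent has group infection rate at least $q=\mu(H/8n)^{k-1}$. On that event, the coupling of Appendix A.1 makes the chain dominate the pairwise process with an outside source of rate $q$.

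Restrict the latter process to the stars of $\mathcal S_{u'}$, which then evolve independently. A centre is hit by the source before time $t-1$ with probability at least $c\min\{1,qt\}$. Its star is then alive at time $t-1$ with probability at least $1/2$. Given this, the centre is infected at time $t$ with probability at least $c$. A Chernoff bound proves the claim.

Now take $u=\lfloor n^b\rfloor$. W.h.p. the initial set contains at least $n^{a-b}/4$ centres of $\mathcal S_u$. With $u'=u$, (10) gives
$$H'\ge\min\big\{cn/u,\ cH\,u^{\sigma-1}/n^{k-2}\big\}.$$
The factor $u^{\sigma-1}/n^{k-2}$ grows as a positive power of $n$. So a bounded number of steps brings $H$ to $cn/u$.

Next use $u'=\lceil u/2\rceil$. Since $\sigma>k-1$, the minimum in (10) equals one whenever $u$ exceeds a suitable constant $u_1\ge2u_0$. The bound $H\ge cn/u$ is therefore preserved as $u$ is halved.

After $O(\log n)$ steps, each failing with probability at most $e^{-n^c}$, at least $cn/u_1$ agents are infected. Theorem 2(ii) completes the proof. $\square$

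**Remark 4.** For triples, the critical number of seeds is roughly $n^{1/(s-1)}$ when $K$ is large. In general the exponent $(k-2)/(s-1)$ reaches one exactly at the threshold $s=k-1$. In the scalar mean-field model, by contrast, a stable healthy state absorbs every seed below a fixed fraction of the population.

## 5 Conclusions

With well-mixed hyperedges, the stability of the healthy state of the SIS Markov chain is governed by the tail of the pairwise outbreak size. On scale-free configuration networks with a large cutoff and $\gamma>3-1/(2k-2)$, any positive group rate lowers the threshold to about $\sqrt{(k-1)/K}$. For $\gamma\ge3$ and the complete layer, the critical seed in the new phase is a sublinear power of the population.

We have not treated the boundary case $\kappa=1/(k-1)$, exponents $\gamma\le5/2$, or hyperedges confined to local neighbourhoods.

## Appendix

### A.1 Proof of Proposition 1

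*Coupling.* Give each agent a unit-rate Poisson process of points, each with a time and a positive height. A point at $(i,t)$ infects $i$ if its height is at most $f_i(I_{t-})$.

Call a point *exceptional* if its height lies between $f_i(I_{t-})$ and $\mu\bar x(t-)^{k-1}$. By Assumption 2, exceptional points occur at total rate $o(n)$. Extend all clocks to negative times.

*Concentration.* Fix $r,T,\varepsilon$. The *window* of $(i,t)$ is the ball of radius $r$ about $i$, over the times $[t-T,t]$.

By Assumption 1 there is $L$ such that w.h.p. all but $\varepsilon n/4$ agents have at most $L$ agents within distance $2r$. Call these agents *regular*. Any agent lies in the windows of at most $L$ regular agents.

Consider an event defined from the window of $(i,t)$ by the same rule for every $i$. Apply McDiarmid's inequality to the regular agents, treating the clocks of each agent as one variable. The fraction of agents at which the event occurs is then within $\varepsilon$ of its probability on $(G,o)$, except with probability $e^{-c'n}$.

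By a Poisson bound, with a similar error probability, at most $\varepsilon n$ windows at time $t$ contain an exceptional point. For small $c$, both statements hold w.h.p. at all times up to $e^{cn}$ in a grid of fixed mesh.

Apply the first statement to the event that, within one mesh interval, an agent has a recovery mark, an incoming arrow or a point of height at most $\mu$. For a fine enough mesh, the prevalence varies by at most $2\varepsilon$ in each interval. It thus suffices to prove the bounds at grid times with a margin, and then take $\varepsilon$ small.

Put $q=\mu\rho^{k-1}$, and trace paths backward from $(i,t)$. A backward cluster of total length $w$ contains a point of height at most $q$ with probability $1-e^{-qw}$.

(a) Suppose $\bar x\le q^{1/(k-1)}\mu^{-1/(k-1)}=\rho$ during the window, or that $\mu=0$, and that $i$ is infected at time $t$. Then one of the following holds:

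1. the backward cluster meets a point of height at most $q$ in the window, or reaches the boundary of the window;
2. the window contains an exceptional point;
3. $t<T$ and the ball contains an initially infected agent.

As $r,T\to\infty$, the probability of the first event on $(G,o)$ tends to $M(q)<\rho'$. The second event concerns at most $\varepsilon n$ agents. If $\bar x(0)\le\eta$, the third concerns at most $(L\eta+\varepsilon)n$ agents. Choose $\eta$ small, and enlarge $T$ by one to cover the times between grid points.

(b) and (c). Suppose inductively that $\bar x\ge\rho$ up to the grid time $t$, and that the window of $(i,t)$ has no exceptional point. Then $i$ is infected if its backward cluster within the window meets, at a positive time, a point of height at most $q$. For $r,T$ large and $t\ge T$, this has limiting probability at least $M(q)-\varepsilon$.

There are finitely many grid times $t<T$. For these we may compute with $r=\infty$ and then enlarge $r$. If the backward cluster dies before reaching time $0$, the conditional probability of infection is at least $1-e^{-qW}$. If it reaches time $0$ in case (b), then $i$ is infected. The total probability is at least $M(q)>\rho$, which closes the induction for (b).

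In case (c), w.h.p. at least $\eta n/4$ initially infected agents have no recovery mark in $[0,1]$. So $\bar x\ge\eta/4\ge\rho$ on that interval, and points of height up to $q_0=\mu(\eta/4)^{k-1}$ can be used there.

For $t\ge1$, a backward cluster that reaches time $0$ meets such a point with probability at least $c_\eta=1-e^{-q_0}$. The total probability is therefore at least $c_\eta M(q)>\rho$, which closes the induction for (c). $\square$

### A.2 Proof of Proposition 2

(a) We may increase $\alpha$ so that $\alpha>1/s_c=2(3-\gamma)_+$. Choose $\omega\in(\alpha s,1)$ and put $z=\omega/K$. By (2),
$$\theta=\lambda^\alpha\,\mathsf E[D(1+z)^D]=K^{-\alpha/2+(3-\gamma)_++o(1)}\longrightarrow0 .$$
Hence $\alpha\lambda^2=\alpha s/K\le(1-\theta)z$ for large $K$. The root moment in (7) is finite because $\omega<1$. Lemma 2 applies.

(b) Choose $\varepsilon\le1/4$ with $(1-3\varepsilon)s>\sigma$, and take $K$ so large that $\lambda\le\varepsilon/4$. Let $j=\lceil\log w/((1-3\varepsilon)\lambda^2)\rceil$. Since $W$ is at least the survival time, Lemma 3 gives
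$$\mathsf P(W\ge w)\ge p(j)/2=w^{-1/((1-3\varepsilon)s)+o(1)}\qquad(w\to\infty).$$

(c) Here $\gamma<3$. Put $m=\mathsf ED$ and $\pi=\lambda/15$. An infected vertex leaves a given neighbour infected one time unit later with probability at least $e^{-2}(1-e^{-\lambda})\ge\pi$.

By (2), $\log m/\log(1/\pi)\to1/s_c$. Fix a small $\varepsilon$ and a large $K$ such that $\lambda\le\varepsilon/4$ and
$$(1-4\varepsilon)\,s\,\frac{\log m}{\log(1/\pi)}>1 .\tag{11}$$
Call a vertex a *hub* if it has at least $j$ children, where $j$ is large. Put
$$t_*=e^{(1-3\varepsilon)\lambda^2j},\qquad r=\big\lfloor(1-4\varepsilon)\lambda^2j/\log(1/\pi)\big\rfloor .$$

From an infected hub, run the process on the next $r$ generations, allowing no transmission out of generation $r$. By Lemma 3, a star of $j$ leaves about the hub survives for time $t_*$ with probability at least $1/2$.

Fix a descendant in generation $r$. Each interval of length $r+1$ that begins with the star alive infects this descendant with conditional probability at least $\pi^{r+1}$. So for large $j$ the descendant is never infected with probability at most
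$$\tfrac12+\exp\big(-\pi^{r+1}\lfloor t_*/(r+1)\rfloor\big)\le\tfrac34 .$$

Restart the construction at each hub of generation $r$ when it is first infected. The restarts use disjoint subtrees and fresh clocks, so these hubs form a Galton–Watson process. Its mean is at least
$$\tfrac14m^r\,\mathsf P(D\ge j)=\exp\Big(\frac jK\Big[(1-4\varepsilon)s\frac{\log m}{\log(1/\pi)}-1+o(1)\Big]\Big).$$
By (11), this exceeds one for large $j$. The root is a hub with positive probability. So with positive probability infinitely many vertices are infected, and $W=\infty$. $\square$

### A.3 Proofs of Lemmas 4 and 5

*Lemma 4.* Take $z=\omega/K$ with $\alpha s<\omega<1$, and put $m_*=3\,\mathsf E[D(1+z)^D]$. By (2), $m_*=K^{o(1)}$.

W.h.p. the largest degree is at most $2K\log n$, and the empirical versions of the moments in (7) are close to their means. Condition on such a degree sequence.

Explore the pairing breadth first from a uniform agent. While at most half of the half-edges are paired, the offspring tail of each new vertex is at most twice the empirical size-biased tail. The exploration tree therefore embeds in a Galton–Watson tree whose offspring variable $\tilde D$ satisfies $\mathsf E[\tilde D(1+z)^{\tilde D}]\le m_*$. For large $K$, Lemma 2 applies to this tree with $\theta=\lambda^\alpha m_*$, and its constant does not depend on $n$.

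Let $r=\lfloor\varepsilon\log n/(2\log(2m_*))\rfloor$. Offspring numbers are at most $2K\log n$. By a Chernoff bound, except with probability $n^{-2}$, each of the first $r+1$ generations has size at most $2m_*$ times the preceding one plus $\log^3n$. Together they then contain at most $n^\varepsilon$ vertices.

Within that size, the exploration closes a cycle with probability at most $Cn^{2\varepsilon-1}$. On the dominating tree, the outbreak reaches depth $r$ with probability at most $C\theta^r$. This is at most $n^{-1}$ for large $K$, because $\log(1/\theta)/\log(2m_*)\to\infty$.

Call the outbreak good if the explored ball of radius $r$ is a tree with at most $n^\varepsilon$ vertices and the outbreak does not reach its boundary. The probability bound follows. On this event $\ell$ is at most the outbreak size on the dominating tree, whose $\alpha$-th moment is bounded by Lemma 2. $\square$

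*Lemma 5.* Choose $\varepsilon\le1/4$ with $(1-\varepsilon)(1-3\varepsilon)s>\sigma$, and put $j=\lfloor(1-\varepsilon)K\log u\rfloor$. For large $K$ and $u\ge u_0$, Lemma 3 gives the survival property for stars with $j$ leaves.

For $u\ge u_0$, a degree is at least $j$ with probability at least $8/u$. So w.h.p., for every $u\le n^b$, there are $H=\lceil2n/u\rceil$ agents of degree at least $j$. W.h.p. the degrees $d_i$ also satisfy $\sum_id_i^2\le Cn$.

Choose $H$ such agents, designate $j$ half-edges at each, and pair these half-edges one at a time. Call a pairing *wasted* if the partner belongs to a chosen agent or to an agent already reached.

There are at most $H(j+1)$ such agents. By the Cauchy–Schwarz inequality, their total degree is at most $Cn\sqrt{j/u}$. After enlarging $u_0$, each pairing is thus wasted with conditional probability at most $C\sqrt{j/u}\le1/(100j)$.

Except with probability $e^{-cH}$, at most $H/4$ pairings are wasted. Each spoils at most two stars, so at least $H/2\ge n/u$ vertex-disjoint stars remain. A union bound over $u\le n^b$ completes the proof. $\square$
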